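\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}\newcommand{\m}{\mathbf{m}}\newcommand{\q}{\mathbf{q}}
\newcommand{\p}{\mathbf{p}}\newcommand{\w}{\mathbf{w}}\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}\newcommand{\h}{\mathbf{h}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\br}{\mathbf{r}}\newcommand{\bo}{\mathbf{o}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bH}{\mathbf{H}}\newcommand{\one}{\mathbf{1}}
\newcommand{\bla}{\boldsymbol{\lambda}}\newcommand{\bsi}{\boldsymbol{\sigma}}
\newcommand{\bze}{\boldsymbol{\zeta}}\newcommand{\bph}{\boldsymbol{\phi}}
\newcommand{\bch}{\boldsymbol{\chi}}\newcommand{\bth}{\boldsymbol{\theta}}
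\newcommand{\bta}{\boldsymbol{\tau}}\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bps}{\boldsymbol{\psi}}\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bDe}{\boldsymbol{\Delta}}\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Global Convergence and Critical Damping of the Projection-Free Gradient Tracking Neurodynamic without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the projection-free gradient-tracking flow of Li, Guo and Meng for distributed nonnegative sparse optimization. Its global convergence is known for strongly convex quadratic local costs that pass an instance-dependent linear matrix inequality (LMI). We prove global convergence for smooth, possibly nonconvex costs, with no LMI. It suffices that the damping gain exceed an explicit threshold determined by the smoothness constant $L$, two Laplacian eigenvalues and the other gains, which are arbitrary. The KKT residual then tends to zero and is square integrable. Bounded trajectories converge under a \L{}ojasiewicz inequality. Convergence is globally exponential, at an explicit rate, when the average cost is strongly convex or satisfies a constrained Polyak--\L{}ojasiewicz inequality. The threshold is asymptotically exact. On rings and other bounded-degree vertex-transitive graphs, and under a mild relation between the gains, the critical damping is $(1+O(\nu_2))L^2/[(1+\beta)((1+\beta)\rho+1/\gamma_s)\nu_2^2]$, where $\nu_2$ is the spectral gap. Tuned gains give a rate of order $\nu_2$, which is the best possible order. No fixed gains stabilize all strongly convex quadratic instances.
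\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{onnegative} sparse models are often fitted by agents that cannot pool their data, and the local losses are seldom strongly convex quadratics. A site with fewer samples than features has a singular Hessian, classification leads to logistic losses, and robust regression leads to nonconvex ones. A convergence guarantee should cover such costs, and it should be checkable without collecting the local Hessians in one place.

Gradient tracking \cite{next,diging} corrects the bias caused by heterogeneous costs. In discrete time, SONATA handles constrained nonconvex problems \cite{sonata}, and Chen, Cao and Scutari \cite{ccs} proved convergence of its iterates, with rates, under the Kurdyka--\L{}ojasiewicz property. That method projects the iterate at every step. Continuous-time tracking is exponentially stable for unconstrained strongly convex problems \cite{cgt}, and exact worst-case rates of two unconstrained discrete-time schemes are given in \cite{tcx}.

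Among continuous-time methods with constraints, centralized proximal-gradient flows have been analyzed under Polyak--\L{}ojasiewicz (PL) conditions \cite{hmj,gdb} and, with inertia, under the Kurdyka--\L{}ojasiewicz property \cite{bcl}. Li, Guo and Meng \cite{lgm} introduced a distributed neurodynamic in which no state is projected and a perturbed dual variable enforces the orthant at equilibrium. Their main theorem gives global exponential convergence when every local cost is a strongly convex quadratic and a Lur'e-type LMI is feasible. The LMI has size proportional to $nd$ and contains every local Hessian, and its feasibility is checked numerically. For other strongly convex costs their result is local, and it requires Lipschitz Hessians, strict complementarity and a second LMI. Nonconvex costs are not treated.

This leaves open whether the flow converges globally beyond quadratic costs, and which gains make it do so. We keep the flow unchanged and make three contributions.

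\begin{enumerate}
\item Global convergence without convexity or matrix inequalities (Theorem~\ref{thm:main}). An explicit lower bound on the damping gain gives a vanishing KKT residual for all smooth costs that are bounded below on the orthant. It also gives convergence of bounded trajectories under a \L{}ojasiewicz inequality, and global exponential convergence under a PL inequality for the average cost. The key step is a consensus inequality that holds for every pattern of active sets across the agents (Lemma~\ref{lem:cons}).

\item The critical damping (Theorem~\ref{thm:lower} and Corollary~\ref{cor:crit}). Explicit divergent trajectories show that the leading term of our bound is exact on sparse vertex-transitive graphs, constant included, whenever $(1+\beta)\rho\gamma_s\ge1$. A second construction shows that the gains must depend on the costs even within the class treated in \cite{lgm}.

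\item The optimal network scaling (Corollary~\ref{cor:gap}). Tuned gains give a rate proportional to the spectral gap, and no damping or coupling gain gives a better order. A cap of this kind was observed numerically in \cite{lgm}.
\end{enumerate}

Section~\ref{sec:prob} gives the problem and Section~\ref{sec:alg} the flow and its residuals. Section~\ref{sec:conv} proves convergence, Section~\ref{sec:worst} constructs the worst-case instances, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:prob}

A network of $n\ge2$ agents, where agent $i$ knows only $f_i$, solves
\begin{equation}\label{eq:prob}
g^*=\inf_{\z\in\mathbb{R}^d_+}g(\z),\qquad g(\z)=F(\z)+\kappa\one^\top\z,\qquad F=\frac1n\sum_{i=1}^nf_i .
\end{equation}
Here $\kappa\ge0$, and the linear term equals $\kappa$ times the $\ell_1$ norm on the orthant. A point $\z$ is a KKT point if $\min\{\nabla g(\z),\z\}=0$. Minima and positive parts of vectors are coordinatewise.

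\begin{assumption}[Smoothness]\label{A1}
Each $f_i$ has an $L$-Lipschitz gradient on $\mathbb{R}^d$, where $L>0$, and $g^*>-\infty$.
\end{assumption}

\begin{assumption}[Connectivity]\label{A2}
The graph is undirected and connected, with weights $a_{il}\ge0$.
\end{assumption}

Both assumptions are in force throughout. The Laplacian $\mathcal{L}$ has smallest positive eigenvalue $\nu=\nu_2$ and largest eigenvalue $\nu_n$. We put $\bL=\mathcal{L}\otimes I_d$, with pseudoinverse $\bL^\dagger$, and $P=\frac1n\one\one^\top\otimes I_d$. For $\x=\operatorname{col}(\x_i)$ we write $\bar\x=\frac1n\sum_i\x_i$, $\tilde\x=(I-P)\x$ and $\nabla f(\x)=\operatorname{col}(\nabla f_i(\x_i))$. The Euclidean norm is $|\cdot|$.

The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $L,\nu,\nu_n$, the gains, and the constant $\mu$ of Assumption~\ref{A3} when that assumption is used.

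\section{Algorithm and Residual Analysis}\label{sec:alg}

\subsection{Algorithm}

For gains $\varepsilon,\eta,\beta,\rho,\gamma_s>0$, the flow of \cite{lgm} has state $\bze=(\m,\x,\q,\bsi,\bla)\in\mathbb{R}^{5nd}$ and reads
\begin{equation}\label{eq:flow}
\begin{aligned}
\varepsilon\dot\m&=-\eta\m-\q+\bla-\rho\bL\x-\kappa\one, &\qquad \dot\x&=\m,\\
\tfrac{d}{dt}\bigl(\q-\nabla f(\x)\bigr)&=-\bL(\q+\bsi), & \dot\bsi&=-\bL\x-\gamma_s\bsi,\\
\dot\bla&=-\beta\bla-\min\{\bla,\x\}+\beta(\q+\kappa\one).
\end{aligned}
\end{equation}
For $C^2$ costs the tracker equation is the one in \cite{lgm}. We use the Hessian-free form, as in \cite{cgt}. With $\q-\nabla f(\x)$ as a state the vector field is globally Lipschitz, so solutions are unique, global and locally Lipschitz in time. Relations between time derivatives are understood almost everywhere.

A state is \emph{admissible} if $P(\q-\nabla f(\x))=0$. The flow preserves admissibility because $P\bL=0$, and the initialization $\q_i(0)=\nabla f_i(\x_i(0))$ ensures it. For quadratic costs these are exactly the initial states of the global theorem in \cite{lgm}. The set of KKT equilibria is
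\[
\mathcal{Z}=\{(0,\ \one\otimes\z,\ \one\otimes\nabla F(\z),\ 0,\ \one\otimes\nabla g(\z)):\ \z\text{ is a KKT point}\}.
\]
We measure optimality by the KKT residual $\mathcal{K}\ge0$, where
\[
\mathcal{K}^2=n\,|\min\{\nabla g(\bar\x),\bar\x\}|^2+|\tilde\x|^2+|\bla-\one\otimes\nabla g(\bar\x)|^2 .
\]

\subsection{Algorithm Properties}

Without convexity there is no distinguished equilibrium to subtract, so we work with residuals. Put $b=1/(1+\beta)$ and
\begin{equation}\label{eq:res}
\begin{aligned}
\p&=\q+\kappa\one, & \w&=\bL\x, & \bph&=\min\{b\p,\x/\beta\},\\
\br&=\bph+\rho\w, & \e&=\p-\bla-\bph, & \bu&=\eta\m+\br,\\
\bch&=\tilde\x+\gamma_s\bL^\dagger\bsi,\quad & \bth&=\tilde\p+\tilde\bsi,\quad & \bta&=\tilde\p-\w/\gamma_s=\bth-\bL\bch/\gamma_s .
\end{aligned}
\end{equation}
The total residual is
\[
R=\bigl(|\m|^2+|\w|^2+|\bch|^2+|\bth|^2+|\e|^2+|\bu|^2+|P\bsi|^2\bigr)^{1/2}.
\]
It is a Lipschitz function of $\bze$, with a constant $C$.

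\begin{lemma}[Rescaled Minimum]\label{lem:min}
If $k_1,k_2>0$ and $s_1,s_2\in\mathbb{R}$, then $\min\{k_1s_1,k_2s_2\}=k\min\{s_1,s_2\}$ for some $k$ between $k_1$ and $k_2$.
\end{lemma}

\begin{proof}
Say $s_1\le s_2$. Then $\min\{k_1s_1,k_2s_1\}\le\min\{k_1s_1,k_2s_2\}\le k_1s_1$.
\end{proof}

\begin{lemma}[Residual Dynamics]\label{lem:dyn}
Let $\h=\frac{d}{dt}\nabla f(\x)$, so that $|\h|\le L|\m|$. Along every solution,
\begin{equation}\label{eq:casc}
\begin{aligned}
\dot\bch&=-\gamma_s\bch+\tilde\m, &\quad \dot\bth&=-\bL\bth+\tilde\h-\bL\bch, &\quad \dot\p&=\h-\bL\bth,\\
\dot\e&=-\mathbf{B}\e+\dot\p-\dot\bph, & \tfrac{\varepsilon}{\eta}\dot\bu&=-\bu-\e+\tfrac{\varepsilon}{\eta}\dot\br,
\end{aligned}
\end{equation}
where $\mathbf{B}(t)$ is diagonal with entries in $[\beta,1+\beta]$. Moreover,
\begin{equation}\label{eq:phidot}
|\dot\bph|\le b|\dot\p|+|\m|/\beta,\qquad |\dot\p-\dot\bph|\le|\dot\p|+|\m|/\beta,\qquad |\dot\bze|\le CR .
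\end{equation}
At admissible states $\mathcal{K}\le CR$, and $R=0$ if and only if $\bze\in\mathcal{Z}$.
\end{lemma}

\begin{proof}
The first row of \eqref{eq:casc} follows from \eqref{eq:flow} and $\bL\bch=\w+\gamma_s\tilde\bsi=-\dot{\tilde\bsi}$. With $\mathbf{d}=\p-\bla$, the dual equation is
\[
-\dot\bla=\min\{(1+\beta)(b\p-\mathbf{d}),\ \beta(\x/\beta-\mathbf{d})\}.
\]
Since $\min\{b\p-\mathbf{d},\x/\beta-\mathbf{d}\}=-\e$, Lemma~\ref{lem:min} gives $\dot\bla=\mathbf{B}\e$. The momentum equation is $\varepsilon\dot\m=-\bu-\e$. These two identities give the second row of \eqref{eq:casc}. Together with the first row they also give $|\dot\bze|\le CR$. Almost everywhere, each $\dot\phi_j$ equals $b\dot p_j$ or $m_j/\beta$, which proves the rest of \eqref{eq:phidot}.

By \eqref{eq:res}, the norms of $\bph$, $\tilde\x$, $\tilde\p$, $\bsi$ and $\bla-\p$ are at most $CR$. By Lemma~\ref{lem:min}, $|\min\{\p,\x\}|\le(1+\beta)|\bph|$. Admissibility gives
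\begin{equation}\label{eq:track}
|P\p-\one\otimes\nabla g(\bar\x)|=|P(\nabla f(\x)-\nabla f(P\x))|\le L|\tilde\x|\le L|\w|/\nu .
\end{equation}
Hence $\mathcal{K}\le CR$, and $R=0$ implies $\bze\in\mathcal{Z}$. The converse follows by substitution.
\end{proof}

\subsection{Mechanism: Consensus across Active Sets}

During a transient, different agents may select different branches of the minimum. The next inequality holds for every such pattern and every $\rho>0$. It plays along trajectories the role that the extremal argument of \cite{lgm} plays at equilibria. Define
\[
\hat\rho=\min\{2\rho,\ \rho+b/\gamma_s\}\in[\rho,2\rho].
\]

\begin{lemma}[Consensus Inequality]\label{lem:cons}
For every state and every $k>0$,
\[
\ip{\w}{\min\{b\p,k\x\}+\rho\w}\ \ge\ \frac{\hat\rho}{2}|\w|^2-\frac{b^2}{2\hat\rho}|\bta|^2 .
\]
\end{lemma}

\begin{proof}
Let $\bv=\min\{bP\p,k\x\}$. Each $\bv_i$ is the image of $\x_i$ under the same coordinatewise nondecreasing map, so
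\[
\ip{\w}{\bv}=\sum_{i<l}a_{il}\ip{\x_i-\x_l}{\bv_i-\bv_l}\ge0 .
\]
The $j$th coordinate of $\min\{b\p,k\x\}-\bv$ is $s_jb\tilde p_j=s_jb(w_j/\gamma_s+\tau_j)$ for some $s_j\in[0,1]$. It therefore suffices to show
\[
\rho w_j^2+s_jbw_j(w_j/\gamma_s+\tau_j)\ge\frac{\hat\rho}{2}w_j^2-\frac{b^2}{2\hat\rho}\tau_j^2 .
\]
The left side is affine in $s_j$. At $s_j=0$ the inequality holds because $\rho\ge\hat\rho/2$. At $s_j=1$ the left side is at least $\hat\rho w_j^2+bw_j\tau_j$, and Young's inequality applies.
\end{proof}

\section{Nonconvex Convergence Analysis}\label{sec:conv}

We first bound the residuals in terms of the velocity $\m$. We then construct an energy whose dissipation dominates them, and finally deduce convergence.

\subsection{Gains of the Residual Cascade}

As in the small-gain analysis of \cite{diging}, we use exponentially weighted norms. Let $T_0=\max\{1/\gamma_s,1/\nu,1/\beta,\varepsilon/\eta\}$. For $T>0$ and $0\le a\le1/(150T_0)$, put
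\[
\|\bv\|^2=\int_0^Te^{2at}|\bv(t)|^2dt,\qquad \iota=(1-aT_0)^{-4}\in[1,2],\qquad R_0=R(0).
\]
No constant below depends on $T$. Define
\begin{equation}\label{eq:K}
\begin{aligned}
K_p&=2L+\frac{\nu_n}{\gamma_s}, & K_\tau&=\frac L\nu+\frac1{\gamma_s}+\frac{\nu_n}{\gamma_s^2},\\
K_z&=b\Bigl(1+\frac{bK_p}{\eta}\Bigr),\qquad & K_u&=\frac{K_p}{\beta}+\frac1{\beta^2}+\frac\varepsilon\eta\Bigl(bK_p+\frac1\beta+\rho\nu_n\Bigr).
\end{aligned}
\end{equation}

\begin{lemma}[Cascade Gains]\label{lem:gain}
Along every solution,
\[
\|\dot\p\|\le\iota K_p\|\m\|+CR_0,\qquad \|\bta\|\le\iota K_\tau\|\m\|+CR_0,\qquad \|\bu\|\le\iota K_u\|\m\|+CR_0,
\]
and $\|R\|\le C(\|\m\|+\|\w\|+R_0)$.
\end{lemma}

\begin{proof}
Suppose that $0\le S\le T_0|\bxi|^2$ and $\dot S\le-2|\bxi|^2+2|\bxi||\bv|$. Integrating the derivative of $e^{2at}S$ gives $(1-aT_0)\|\bxi\|^2\le\|\bxi\|\|\bv\|+S(0)/2$. Hence $\|\bxi\|\le k\|\bv\|+\sqrt{S(0)}$, where $k=(1-aT_0)^{-1}$. By \eqref{eq:casc}, this applies to each column of
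\[
\begin{array}{c|cccccc}
\bxi&\bch&\bth&\bL\bth&\e&\bu&P\bsi\\\hline
S&|\bch|^2/\gamma_s&\bth^\top\bL^\dagger\bth&\bth^\top\bL\bth&|\e|^2/\beta&\varepsilon|\bu|^2/\eta&|P\bsi|^2/\gamma_s\\
\bv&\m/\gamma_s&\bL^\dagger\h-\bch&\h-\bL\bch&(\dot\p-\dot\bph)/\beta&\varepsilon\dot\br/\eta-\e&0
\end{array}
\]
Up to additive terms $CR_0$, the first three columns give
\[
\|\bch\|\le\frac{k}{\gamma_s}\|\m\|,\qquad\|\bth\|\le k^2\Bigl(\frac L\nu+\frac1{\gamma_s}\Bigr)\|\m\|,\qquad\|\bL\bth\|\le k^2\Bigl(L+\frac{\nu_n}{\gamma_s}\Bigr)\|\m\|.
\]
Thus $\|\bta\|\le k^2K_\tau\|\m\|$ and $\|\dot\p\|\le k^2K_p\|\m\|$, with the same proviso. By \eqref{eq:phidot} and the fourth column,
\[
\|\e\|\le k^3\Bigl(\frac{K_p}\beta+\frac1{\beta^2}\Bigr)\|\m\|,\qquad\|\dot\br\|\le k^2\Bigl(bK_p+\frac1\beta+\rho\nu_n\Bigr)\|\m\|.
\]
The fifth column then gives $\|\bu\|\le k^4K_u\|\m\|$. Adding the six estimates bounds $\|R\|$.
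\end{proof}

\subsection{Global Dissipation of the Distributed Flow}

Set
\[
c_0=K_u+\frac{b^2K_\tau^2}{2\hat\rho}+K_z\Bigl(L+\frac{LK_u}{\eta}+K_\tau\Bigr),\qquad c_1=K_u+K_zK_\tau,\qquad c_2=K_u+K_zL .
\]

\begin{condition}[Damping]\label{cond}
The damping gain satisfies $\eta\ge\max\{\rho,1/\beta\}$ and
\begin{equation}\label{eq:Gamma}
\eta>\Gamma(\eta):=c_0+\frac{c_1^2}{2\hat\rho}+\frac{\beta c_2^2}{4}.
\end{equation}
\end{condition}

The function $\Gamma$ decreases in $\eta$. Hence, for \emph{any} $\varepsilon,\beta,\rho,\gamma_s>0$ and any connected graph, Condition~\ref{cond} holds for all sufficiently large $\eta$. We write $\omega=\sqrt{\Gamma(\eta)/\eta}<1$.

The primal state can be infeasible, so we evaluate the objective at an auxiliary forward--backward point, as is done for centralized proximal flows in \cite{bcl}. This point is used only in the analysis. Let
\[
\z=[\x-b\p/\eta]_+,\qquad \bpi=\eta(\x-\z)=\min\{b\p,\eta\x\},\qquad \bps=\bpi-\bph,\qquad \bDe=\one\otimes\nabla g(\bar\z)-\p,
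\]
and define the energy
\begin{equation}\label{eq:W}
W=nb\bigl(g(\bar\z)-g^*\bigr)+\frac{|\bpi|^2}{2\eta}+\frac{\eta+\rho}{2}\,\x^\top\bL\x\ \ge0 .
\end{equation}
Since $\beta\eta\ge1$, Lemma~\ref{lem:min} gives $\pi_j=k_j\phi_j$ with $k_j\in[1,\beta\eta]$. We may therefore define $y=\sqrt{\beta\ip{\bps}{\bph}/\eta}$, and
\begin{equation}\label{eq:y}
\frac{|\bps|}{\eta}\le y\le\beta|\bph|,\qquad Q:=\ip{\bpi}{\bph}=|\bph|^2+\frac{\eta y^2}{\beta},\qquad|\bpi|^2\le\beta\eta Q .
\end{equation}
Finally, put $M=\|\m\|$, $X=\|\w\|$, $Y=\|y\|$ and
\[
\D=\eta M^2+\frac{\hat\rho}{2}X^2+\frac{Y^2}{\beta}.
\]

\begin{lemma}[Dissipation]\label{lem:diss}
Under Condition~\ref{cond}, every admissible solution satisfies
\begin{equation}\label{eq:diss}
\int_0^Te^{2at}\dot W\,dt\le-(1-\iota^2\omega)\D+CR_0(\sqrt\D+R_0).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the derivative.} If $z_j>0$ then $\pi_j=bp_j$, while $\dot z_j=0$ almost everywhere on $\{z_j=0\}$. Thus $\ip{\bpi}{\dot\z}=b\ip{\p}{\dot\z}$. Using $\dot\bpi=\eta(\m-\dot\z)$, we obtain
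\[
\dot W=\ip{\bpi+(\eta+\rho)\w}{\m}+b\ip{\bDe}{\dot\z}.
\]
Now $\bpi+(\eta+\rho)\w=\br+(\bps+\eta\w)$. Substitute $\br=\bu-\eta\m$ in the first part and $\m=(\bu-\bph-\rho\w)/\eta$ in the second. This gives
\[
\dot W=-\eta|\m|^2-\frac{y^2}{\beta}-\Bigl\langle\w,\ \bph+\frac\rho\eta\bps+\rho\w\Bigr\rangle+\Bigl\langle\bu,\ \m+\frac{\bps}{\eta}+\w\Bigr\rangle+b\ip{\bDe}{\dot\z}.
\]

\emph{Step 2: pointwise bounds.} Because $\rho\le\eta$, the vector $\bph+(\rho/\eta)\bps$ is a convex combination of $\bph$ and $\bpi$. Lemma~\ref{lem:cons} applies to both, so
\begin{equation}\label{eq:Wdot}
\dot W\le-\eta|\m|^2-\frac{y^2}\beta-\frac{\hat\rho}2|\w|^2+\frac{b^2|\bta|^2}{2\hat\rho}+|\bu|\bigl(|\m|+y+|\w|\bigr)+b|\bDe||\dot\z| .
\end{equation}
Since $P\w=0$, we have $P(\x-\z)=P(\bps+\bu-\eta\m)/\eta$. Together with \eqref{eq:track} and $\tilde\p=\w/\gamma_s+\bta$, this gives
\begin{equation}\label{eq:Delta}
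|\bDe|\le L\bigl(y+|\m|+|\bu|/\eta\bigr)+K_\tau|\w|+|\bta| .
\end{equation}
Also $|\dot\z|\le|\m|+b|\dot\p|/\eta$, so Lemma~\ref{lem:gain} gives $b\|\dot\z\|\le\iota K_zM+CR_0$.

\emph{Step 3: integration.} Multiply \eqref{eq:Wdot} by $e^{2at}$ and integrate. The first three terms give $-\D$. Each remaining term is a product of two signals. By the Cauchy--Schwarz inequality, \eqref{eq:Delta} and Lemma~\ref{lem:gain}, they contribute at most
\[
\iota^2\bigl(c_0M^2+c_1XM+c_2YM\bigr)+CR_0(\sqrt\D+R_0).
\]
Young's inequality gives
\[
c_1XM\le\omega\frac{\hat\rho X^2}{2}+\frac{c_1^2M^2}{2\hat\rho\omega},\qquad c_2YM\le\omega\frac{Y^2}{\beta}+\frac{\beta c_2^2M^2}{4\omega}.
\]
Since $c_0\le c_0/\omega$ and $\Gamma/\omega=\omega\eta$, it follows that $c_0M^2+c_1XM+c_2YM\le\omega\D$.
\end{proof}

\subsection{Global and Exponential Convergence}

A global exponential rate needs one more hypothesis. It concerns only the average cost, and only on the orthant.

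\begin{assumption}[Constrained PL Inequality]\label{A3}
For some $\mu\in(0,1]$ and all $\z\in\mathbb{R}^d_+$,
\[
\mu\bigl(g(\z)-g^*\bigr)\le\ip{\nabla g(\z)}{\min\{\nabla g(\z),\z\}} .
\]
\end{assumption}

If $F$ is $\mu_0$-strongly convex, this holds with $\mu=\min\{\mu_0,1\}$. Indeed, with $\bv=\nabla g(\z)$,
\[
g(\z)-g^*\le\max_{\mathbf{d}\le\z}\Bigl(\ip{\bv}{\mathbf{d}}-\frac\mu2|\mathbf{d}|^2\Bigr)\le\ip{\bv}{\min\{\bv/\mu,\z\}}\le\frac1\mu\ip{\bv}{\min\{\bv,\z\}} .
\]
The proximal PL inequality of \cite{kns} reads $\mu_0(g(\z)-g^*)\le L\max_{\mathbf{d}\le\z}(\ip{\bv}{\mathbf{d}}-\frac L2|\mathbf{d}|^2)$. By the same computation, it implies Assumption~\ref{A3} with $\mu=\min\{1,\mu_0,\mu_0/L\}$.

We will apply growth conditions at each agent's point $\z_i$, as in \cite{ccs}. Smoothness then passes them to the average through
\begin{equation}\label{eq:jensen}
n\,g(\bar\z)\le\sum_ig(\z_i)+\frac L2|\tilde\z|^2,\qquad|\tilde\z|\le\frac{|\w|}\nu+\frac{b|\tilde\p|}\eta .
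\end{equation}
The second bound follows by comparing $\z$ with the consensus vector $[P\x-bP\p/\eta]_+$.

\begin{lemma}[Energy Bound]\label{lem:PL}
Let Assumption~\ref{A3} and Condition~\ref{cond} hold, and put $\hat\mu=\min\{b\mu,\hat\rho\nu\}$. Along every admissible solution, $W\le CR^2$ and
\[
\int_0^Te^{2at}W\,dt\le\frac{110\,\eta}{\hat\mu}\D+CR_0(\sqrt\D+R_0).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a pointwise bound.} For $z\ge0$ let $G(p,z)=p\min\{p,z\}\ge0$. Its square root equals $|p|$ for $p\le z$ and $\sqrt{pz}$ for $p\ge z$, so $\sqrt G$ is $1$-Lipschitz in $p$. We claim that $b^2G(p_j,z_j)\le\pi_j\phi_j$.
\begin{itemize}
\item If $p_j\le0$, this follows from $\pi_j,\phi_j\le bp_j\le0$.
\item If $p_j>0$ and $z_j=0$, the left side vanishes.
\item If $p_j>0$ and $z_j>0$, then $\pi_j=bp_j$ and $z_j<x_j$. Since $b<1/\beta$, we get $b\min\{p_j,z_j\}\le\phi_j$.
\end{itemize}
The vector $\operatorname{col}(\nabla g(\z_i))$ is within $|\bDe|+L|\tilde\z|$ of $\p$. Assumption~\ref{A3} at each $\z_i$ and the triangle inequality therefore give
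\[
b^2\mu\sum_i\bigl(g(\z_i)-g^*\bigr)\le\bigl(\sqrt Q+b|\bDe|+bL|\tilde\z|\bigr)^2 .
\]
With \eqref{eq:y}, \eqref{eq:jensen} and $\rho\le\eta$, we obtain
\begin{equation}\label{eq:Wup}
W\le\frac{(\sqrt Q+b|\bDe|+bL|\tilde\z|)^2}{b\mu}+\frac{bL}2|\tilde\z|^2+\frac{\beta Q}2+\frac\eta\nu|\w|^2 .
\end{equation}
In particular $W\le CR^2$.

\emph{Step 2: the constant.} Since $K_z\ge b$, Condition~\ref{cond} implies
\begin{equation}\label{eq:conseq}
K_u\le\eta,\qquad b(L+K_\tau)\le\eta,\qquad b^2K_\tau^2\le\hat\rho\eta,\qquad\beta b^2L^2\le4\eta,\qquad\rho^2\le\hat\rho\eta .
\end{equation}
Let $M_1=\eta M$, $X_1=\sqrt{\hat\rho\eta/2}\,X$ and $Y_1=\sqrt{\eta/\beta}\,Y$, so that $M_1^2+X_1^2+Y_1^2=\eta\D$. We omit the terms containing $R_0$, which add up to at most $CR_0(\sqrt\D+R_0)$. Lemma~\ref{lem:gain} with $\iota\le2$, together with \eqref{eq:y}, \eqref{eq:Delta}, \eqref{eq:jensen} and \eqref{eq:conseq}, gives
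\begin{align*}
\|\bph\|&\le\eta M+\|\bu\|+\rho X\le3M_1+\sqrt2X_1,\qquad\text{hence }\|\sqrt Q\|^2\le11\eta\D,\\
b\|\bDe\|&\le2Y_1+3M_1+\sqrt2X_1\le\sqrt{15\eta\D},\\
bL\|\tilde\z\|&\le bLX/\nu+b\|\tilde\p\|\le bK_\tau X+b\|\bta\|\le\sqrt2X_1+2M_1\le\sqrt{6\eta\D},\\
\tfrac12bL\|\tilde\z\|^2&\le bLX^2/\nu^2+(bL/\eta^2)\,b^2\|\tilde\p\|^2\le\eta X^2/\nu+6\D .
\end{align*}
We also have $(\sqrt{11}+\sqrt{15}+\sqrt6)^2<93$, $1/\eta\le\beta\le1/(b\mu)$ and $\eta X^2/\nu\le2\eta\D/(\hat\rho\nu)$. So the weighted integral of \eqref{eq:Wup} is at most
\[
\eta\D\Bigl(\frac{93+6+5.5}{b\mu}+\frac4{\hat\rho\nu}\Bigr)\le\frac{110\,\eta}{\hat\mu}\D .\qedhere
\]
\end{proof}

Let $\mathcal{N}(\z)$ be the normal cone of the orthant. We say that $g$ has \emph{\L{}ojasiewicz exponent} $\alpha\in[1/2,1)$ at a KKT point $\z^*$ if, for some constant $C_*$ and all $\z\ge0$ near $\z^*$,
\begin{equation}\label{eq:loj}
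|g(\z)-g(\z^*)|^\alpha\le C_*\operatorname{dist}\bigl(0,\nabla g(\z)+\mathcal{N}(\z)\bigr).
\end{equation}

\begin{theorem}[Global Convergence]\label{thm:main}
Let Assumptions~\ref{A1} and~\ref{A2} and Condition~\ref{cond} hold. Every admissible solution of \eqref{eq:flow} has the following properties.
\begin{enumerate}
\item[(i)] $\mathcal{K}(t)\to0$ and $\int_0^\infty\mathcal{K}^2dt\le C(W(0)+R_0^2)$. In particular $\min_{t\le T}\mathcal{K}(t)^2=O(1/T)$. Every cluster point of $\bze(t)$ lies in $\mathcal{Z}$. If $g$ has bounded sublevel sets on the orthant, the solution is bounded.

\item[(ii)] If the solution is bounded and $g$ has a \L{}ojasiewicz exponent at every KKT point, then $\bze(t)$ has finite length and converges to some $\bze_\infty\in\mathcal{Z}$. If the exponent at the limit is $\alpha$, the convergence is exponential for $\alpha=1/2$, and $|\bze(t)-\bze_\infty|=O(t^{-(1-\alpha)/(2\alpha-1)})$ for $\alpha>1/2$.

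\item[(iii)] If Assumption~\ref{A3} holds, then $\bze(t)$ converges to some $\bze_\infty\in\mathcal{Z}$ whose primal part is a global minimizer of \eqref{eq:prob}, and for all $t\ge0$,
\begin{equation}\label{eq:rate}
|\bze(t)-\bze_\infty|\le Ce^{-at}\operatorname{dist}(\bze(0),\mathcal{Z}),\qquad a=\frac{1-\omega}{300\,\eta}\min\Bigl\{\frac{\mu}{1+\beta},\ \hat\rho\nu\Bigr\}.
\end{equation}
In particular, if $F$ is strongly convex, the unique KKT equilibrium is globally exponentially stable on the admissible set.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $a=0$, so that $\iota=1$. By \eqref{eq:diss} and Young's inequality, $W(T)+\frac12(1-\omega)\D\le W(0)+CR_0^2$. Lemma~\ref{lem:gain} gives $\|R\|^2\le C(\D+R_0^2)$. The flow is autonomous, so for all $0\le t\le T$,
\begin{equation}\label{eq:tail}
W(T)+c\int_t^TR^2\,ds\le W(t)+CR(t)^2 .
\end{equation}
Since $W\ge0$, it follows that $\int_0^\infty R^2dt\le C(W(0)+R_0^2)$. Also $|\dot R|\le C|\dot\bze|\le CR$. Thus $R^2$ and its derivative are integrable, and $R\to0$. Lemma~\ref{lem:dyn} gives the claims about $\mathcal{K}$ and the cluster points.

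By \eqref{eq:tail}, $g(\bar\z)$ is bounded above. If the sublevel sets are bounded, then $\bar\z$ is bounded. The differences $\x-\one\otimes\bar\z$, $\bDe$ and $\bla-\p$, as well as $\m$ and $\bsi$, are $O(R)$. Hence $\bze$ is bounded.

(ii) In this part, constants may depend on $g$ and on the solution. From \eqref{eq:tail} and $R\to0$ we get $\limsup W\le\liminf W$. So $W\to W_\infty$, and $g(\bar\z)\to g_\infty:=g^*+W_\infty/(nb)$.

The cluster set of $\bar\x(t)$ is compact and consists of KKT points at which $g=g_\infty$. Every $\z_i(t)$ approaches this set. Cover it by finitely many neighborhoods on which \eqref{eq:loj} holds, and let $\alpha$ be the largest of their exponents. The definition of $\z$ gives $\bpi_i/b-\p_i\in\mathcal{N}(\z_i)$. Hence, for large $t$,
\[
|g(\z_i)-g_\infty|^\alpha\le C\,|\nabla g(\z_i)-\p_i+\bpi_i/b|\le CR .
\]
By \eqref{eq:W} and \eqref{eq:jensen}, $W-W_\infty\le C(R^{1/\alpha}+R^2)$.

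Put $J(t)=\int_t^\infty R^2ds$ and let $T\to\infty$ in \eqref{eq:tail}. Since $1/\alpha\le2$ and $R\to0$, we get $J^\alpha\le CR$ for large $t$. If $J$ vanishes at some time, the solution is constant from then on. Otherwise we use the classical \L{}ojasiewicz argument:
\[
-\frac{d}{dt}J^{1-\alpha}=(1-\alpha)R^2J^{-\alpha}\ge cR,\qquad \dot J=-R^2\le-cJ^{2\alpha}.
\]
The first inequality gives $\int_t^\infty|\dot\bze|\,ds\le CJ(t)^{1-\alpha}$, hence finite length and convergence. The cluster set is then a single point, so $\alpha$ can be taken to be its exponent. Integrating the second inequality gives the rates.

(iii) We first check that the rate $a$ in \eqref{eq:rate} is an allowed weight. By \eqref{eq:K}, \eqref{eq:conseq} and Condition~\ref{cond},
\[
\frac1{\gamma_s}\le K_\tau\le\frac\eta b,\qquad\frac1\nu\le\frac{2\eta}{\hat\rho\nu},\qquad\frac1\beta\le\eta,\qquad\frac\varepsilon\eta\le\beta K_u\le\frac\eta b .
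\]
Since $\hat\mu\le b$, we have $T_0\le2\eta/\hat\mu$, and so $aT_0\le(1-\omega)/150$. Moreover,
\[
\iota^2\le(1-8aT_0)^{-1}\le1+16aT_0\le1+\tfrac{32}{300}(1-\omega).
\]
Lemmas~\ref{lem:diss} and~\ref{lem:PL} now yield
\[
e^{2aT}W(T)-W(0)=\int_0^Te^{2at}(\dot W+2aW)\,dt\le-\Bigl(1-\frac{32+220}{300}\Bigr)(1-\omega)\D+CR_0(\sqrt\D+R_0).
\]
As $W(T)\ge0$ and $W(0)\le CR_0^2$, this gives $\D\le CR_0^2$ for every $T$. Hence $\int_0^\infty e^{2at}R^2dt\le CR_0^2$. By the Cauchy--Schwarz inequality,
\[
\int_t^\infty|\dot\bze|\,ds\le C\int_t^\infty R\,ds\le Ce^{-at}R_0 .
\]
So $\bze(t)$ converges at rate $a$. At the limit $R=0$, and therefore $W=0$ and $\bar\x=\bar\z$ is a global minimizer. Finally, $R$ is Lipschitz and vanishes on $\mathcal{Z}$, so $R_0\le C\operatorname{dist}(\bze(0),\mathcal{Z})$.
\end{proof}

\begin{remark}[Costs covered]
The sublevel sets of $g$ on the orthant are bounded whenever $\kappa>0$ and $F$ is bounded below there. By \cite[Thm.~3.1]{bdl}, a subanalytic function that is continuous on its closed domain satisfies a \L{}ojasiewicz inequality at each critical point. Thus \eqref{eq:loj} holds for every real-analytic or semialgebraic $F$.

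For quadratic $F$ the exponent is known to be $1/2$ (cf.\ \cite{lp}), and the proof is short. Let $\z\ge0$ be near $\z^*$, with support $S\supseteq\operatorname{supp}\z^*$. The distance in \eqref{eq:loj} is at least $|\nabla_Sg(\z)|$. This is bounded away from zero if $\nabla_Sg(\z^*)\ne0$. Otherwise, with $\mathbf{d}=(\z-\z^*)_S$ and $H=\nabla^2_{SS}F$,
\[
|g(\z)-g(\z^*)|=\tfrac12|\mathbf{d}^\top H\mathbf{d}|\le C_*|H\mathbf{d}|^2=C_*|\nabla_Sg(\z)|^2 .
\]
Hence every admissible trajectory converges exponentially for the nonnegative LASSO with $\kappa>0$ and an arbitrary design matrix, even a rank-deficient one.
\end{remark}

\begin{remark}[Imperfect initialization]
Suppose that $\q(0)-\nabla f(\x(0))$ has average $\mathbf{c}\neq0$. Replacing each $f_i(\z)$ by $f_i(\z)+\mathbf{c}^\top\z$ leaves \eqref{eq:flow} unchanged and makes the state admissible. If $F$ is $\mu_0$-strongly convex, the agents therefore converge at the rate \eqref{eq:rate} to the minimizer of the tilted problem. That point is within $|\mathbf{c}|/\mu_0$ of the true minimizer.
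\end{remark}

\begin{remark}[Size of the condition]
Take the unit-weight ring with $n=10$, and $L=0.75$, $\eta=1$, $\varepsilon=0.05$, as in \cite{lgm}. With $\beta=20$, $\rho=0.1$ and $\gamma_s=10$, one finds $\Gamma<0.73$. This single evaluation covers all $0.75$-smooth costs in every dimension. The nominal gains of \cite{lgm}, namely $\beta=0.4$, $\rho=10$ and $\gamma_s=0.5$, do not satisfy Condition~\ref{cond} at $\eta=1$. The constant $300$ is not optimized, and on a given quadratic instance the LMI may certify a much faster rate than \eqref{eq:rate}.
\end{remark}

\subsection{Gains Certified by the Lur'e Inequality}

A short perturbation argument shows that gains certified by the LMI also work globally for nearby nonquadratic costs. Let $\bH=\operatorname{blkdiag}(\bH_i)$ be constant, and let $\mathcal{S}=\{\bxi\in\mathbb{R}^{5nd}:P(\bxi_q-\bH\bxi_x)=0\}$. For $\boldsymbol\Psi\in\mathbb{R}^{nd}$, define
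\[
\mathcal{A}(\bxi,\boldsymbol\Psi)=\begin{pmatrix}(-\eta\bxi_m-\rho\bL\bxi_x-\bxi_q+\bxi_\lambda)/\varepsilon\\ \bxi_m\\ \bH\bxi_m-\bL(\bxi_q+\bxi_\sigma)\\ -\bL\bxi_x-\gamma_s\bxi_\sigma\\ \beta\bxi_q-(1+\beta)\bxi_\lambda+\boldsymbol\Psi\end{pmatrix}.
\]
The global certificate of \cite{lgm} supplies a symmetric matrix $\mathbf{P}$ and numbers $p_1,p_2,\gamma_g>0$ such that
\begin{equation}\label{eq:lure}
p_1|\bxi|^2\le\bxi^\top\mathbf{P}\bxi\le p_2|\bxi|^2,\qquad\bxi^\top\mathbf{P}\mathcal{A}(\bxi,\boldsymbol\Psi)\le-\gamma_g\,\bxi^\top\mathbf{P}\bxi
\end{equation}
whenever $\bxi\in\mathcal{S}$ and each $\Psi_j$ lies between $0$ and $(\bxi_\lambda-\bxi_x)_j$.

\begin{proposition}[Nonquadratic Lur'e Certificate]\label{prop:lure}
Suppose that \eqref{eq:lure} holds, that each map $\z\mapsto\nabla f_i(\z)-\bH_i\z$ is $\delta$-Lipschitz, and that $\bze^*\in\mathcal{Z}$. If
\[
a=\gamma_g-\delta\sqrt{(p_2/p_1)(\varepsilon^{-2}+\nu_n^2+\beta^2)}>0,
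\]
then $\bze^*$ is globally exponentially stable on the admissible set with rate $a$.
\end{proposition}

\begin{proof}
Let $\mathbf{d}=\nabla f(\x)-\nabla f(\x^*)-\bH(\x-\x^*)$ and $\bxi=\bze-\bze^*-(0,0,\mathbf{d},0,0)$. Admissibility is equivalent to $\bxi\in\mathcal{S}$. Since $|\mathbf{d}|\le\delta|\bxi_x|$, the norms $|\bxi|$ and $|\bze-\bze^*|$ agree within a factor $1+\delta$. By \eqref{eq:flow},
\[
\dot\bxi=\mathcal{A}(\bxi,\boldsymbol\Psi)+(-\mathbf{d}/\varepsilon,\,0,\,-\bL\mathbf{d},\,0,\,\beta\mathbf{d}),\qquad\boldsymbol\Psi=[\bla-\x]_+-[\bla^*-\x^*]_+ .
\]
This $\boldsymbol\Psi$ satisfies the sector requirement, and the perturbation lies in $\mathcal{S}$. With $V=\bxi^\top\mathbf{P}\bxi$, \eqref{eq:lure} and the Cauchy--Schwarz inequality for $\mathbf{P}$ on $\mathcal{S}$ give $\dot V\le-2aV$.
\end{proof}

The case $\delta=0$ is the global theorem of \cite{lgm}.

\section{Worst-Case Instances}\label{sec:worst}

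We now show that Condition~\ref{cond} reflects a real limitation of the flow. All instances are quadratic and are solved exactly.

\subsection{Exponential Modes}

For a Laplacian eigenvalue $\ell$, let $A_\ell(s)=\varepsilon s^2+\eta s+\rho\ell$. Define
\[
E^{\rm f}_\ell=\frac{(s+1+\beta)A_\ell}{s+1},\qquad E^{\rm a}_\ell=\frac{(s+\beta)A_\ell+1}{s},\qquad Z^\bullet_\ell=\Bigl(1+\frac\ell s\Bigr)E^\bullet_\ell+\frac{\ell^2}{s(s+\gamma_s)},\quad\bullet\in\{{\rm f},{\rm a}\}.
\]
Consider quadratic costs with stacked Hessian $\bH$. Let $\bze^*\in\mathcal{Z}$ be such that every coordinate is either free ($x^*_j>0$, label f) or active ($\lambda^*_j>0$, label a). On the open region where $\lambda_j<x_j$ for free $j$ and $x_j<\lambda_j$ for active $j$, the flow coincides with an affine system.

\begin{lemma}[Modes]\label{lem:mode}
Let $\bL\bv^0=0$ and $\bL\bv^1=\nu\bv^1$, where $\bv^0$ is supported on free coordinates and $\bv^1$ on coordinates of one type $\bullet$. Suppose that $s\in\mathbb{C}\setminus\{0,-1,-\gamma_s\}$ and $\xi_0,\xi_1\in\mathbb{C}$ satisfy
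\begin{equation}\label{eq:mode}
\bH(\xi_0\bv^0+\xi_1\bv^1)=-Z^{\rm f}_0(s)\,\xi_0\bv^0-Z^\bullet_\nu(s)\,\xi_1\bv^1 .
\end{equation}
Then the affine system has an admissible solution with $\x-\x^*=\operatorname{Re}\,e^{st}(\xi_0\bv^0+\xi_1\bv^1)$. A free component of amplitude $\xi$ and eigenvalue $\ell$ contributes the amplitude $-\beta A_\ell(s)\xi/(s+1)$ to $\bla-\bla^*$.
\end{lemma}

\begin{proof}
For each component, with its own $\ell$, $E$, $Z$ and $\xi$, give $(\m,\x,\q,\bsi,\bla)$ the amplitudes
\[
\bigl(s,\ 1,\ -E,\ -\ell/(s+\gamma_s),\ A_\ell-E\bigr)\,\xi .
\]
The equations for $\m$, $\x$ and $\bsi$ hold directly. By \eqref{eq:mode}, $\q-\nabla f(\x)$ has amplitude $(Z-E)\xi$. The tracker equation thus becomes $s(Z-E)=\ell E+\ell^2/(s+\gamma_s)$, which is the definition of $Z$.

The dual equation is $(s+1+\beta)(A_\ell-E)=-\beta E$ on free coordinates and $(s+\beta)(A_\ell-E)=-\beta E-1$ on active ones. These are the definitions of $E^{\rm f}_\ell$ and $E^{\rm a}_\ell$. Admissibility holds because $Z^{\rm f}_0=E^{\rm f}_0$ and $P\bv^1=0$.
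\end{proof}

\subsection{Critical Damping}

Define
\begin{equation}\label{eq:eta0}
\eta_0=\frac{L^2}{(1+\beta)\bigl((1+\beta)\rho+1/\gamma_s\bigr)\nu^2}.
\end{equation}

\begin{theorem}[Divergence and Instability]\label{thm:lower}
Let the weighted graph be vertex-transitive, for example a ring with unit weights.
\begin{enumerate}
\item[(i)] If $\eta<\eta_0$, there are $L$-smooth quadratic costs with strongly convex average for which an admissible solution of \eqref{eq:flow} diverges exponentially.
\item[(ii)] For every choice of the five gains, there are strongly convex quadratic local costs, with a smoothness constant depending on the gains and the graph, whose KKT equilibrium is unstable on the admissible set.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d-1$ be the multiplicity of $\nu$, and take a matrix whose columns form an orthonormal basis of its eigenspace. By transitivity, the projector onto this eigenspace has constant diagonal, so the rows of the matrix have equal length. Normalizing them gives unit vectors $\bv_1,\dots,\bv_n\in\mathbb{R}^{d-1}$ with $\sum_i\bv_i=0$. Embed them isometrically in the orthogonal complement of a unit vector $\bo\in\mathbb{R}^d$. Then $\bv^0=\one\otimes\bo$ and $\bv^1=\operatorname{col}(\bv_i)$ satisfy $\bL\bv^0=0$ and $\bL\bv^1=\nu\bv^1$.

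(i) Take $\bo=\one/\sqrt d$, $0<\mu<L$, and
\[
\bH_i=\mu I+(L-\mu)(\bo\bv_i^\top+\bv_i\bo^\top),\qquad f_i(\z)=\tfrac12(\z-\one)^\top\bH_i(\z-\one)-\kappa\one^\top\z .
\]
Each $\bH_i$ has norm $L$, and $g(\z)=\frac\mu2|\z-\one|^2$. So $\x^*=\one$, $\bla^*=0$, and all coordinates are free. Equation \eqref{eq:mode} holds with $\xi_0=1$ and $\xi_1=-(Z^{\rm f}_0(s)+\mu)/(L-\mu)$, provided that
\begin{equation}\label{eq:char}
(Z^{\rm f}_0(s)+\mu)(Z^{\rm f}_\nu(s)+\mu)=(L-\mu)^2 .
\end{equation}
As $s\downarrow0$,
\[
Z^{\rm f}_0\sim(1+\beta)\eta s,\qquad Z^{\rm f}_\nu\sim\frac{\nu^2((1+\beta)\rho+1/\gamma_s)}{s},\qquad Z^{\rm f}_0Z^{\rm f}_\nu\to\frac{\eta}{\eta_0}L^2<L^2 .
\]
Fix a small $s_0>0$ and then a small $\mu>0$. The left side of \eqref{eq:char} is then smaller than the right side at $s_0$, and it tends to $+\infty$ as $s\downarrow0$. Hence \eqref{eq:char} has a root $s\in(0,s_0)$.

Along the corresponding solution of the affine system,
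\[
\x_i-\bla_i=\one+e^{st}\Bigl[\Bigl(1+\frac{\beta A_0}{s+1}\Bigr)\bo+\Bigl(1+\frac{\beta A_\nu}{s+1}\Bigr)\xi_1\bv_i\Bigr].
\]
Since $\xi_1\to0$ as $s_0,\mu\to0$, we can make every entry of the bracket positive. The solution then never leaves the region $\bla<\x$. It therefore solves the nonlinear flow for all $t\ge0$, and it grows like $e^{st}$.

(ii) Let $\bo$ be the first coordinate vector. For $k_0,k_1,\mu>0$, put
\[
\mathbf{c}_i=\sqrt{k_0}\,\bo+\sqrt{k_1}\,\bv_i,\qquad\bH_i=\mu I+\mathbf{c}_i\mathbf{c}_i^\top,\qquad f_i(\z)=\tfrac12(\z-\bo)^\top\bH_i(\z-\bo)+(\one-\bo-\kappa\one)^\top\z .
\]
The minimizer is $\bo$, with multiplier $\one-\bo$. So $\bv^0$ is free and $\bv^1$ is active. Equation \eqref{eq:mode} holds with $\xi_0=-\sqrt{k_0}/(Z^{\rm f}_0+\mu)$ and $\xi_1=-\sqrt{k_1}/(Z^{\rm a}_\nu+\mu)$, provided that
\begin{equation}\label{eq:cone}
\frac{k_0}{Z^{\rm f}_0(s)+\mu}+\frac{k_1}{Z^{\rm a}_\nu(s)+\mu}=-1 .
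\end{equation}
Let $s\to0$ along the ray $\arg s=2\pi/5$. Then $Z^{\rm f}_0\sim(1+\beta)\eta s$ and $Z^{\rm a}_\nu\sim\nu(1+\beta\rho\nu)/s^2$. The arguments of $1/Z^{\rm a}_\nu$ and $1/Z^{\rm f}_0$ therefore tend to $4\pi/5$ and $8\pi/5$ modulo $2\pi$. The open cone spanned by these two directions contains $-1$.

Fix a small $s$ on the ray, and then a small $\mu$. Equation \eqref{eq:cone} then has a solution with $k_0,k_1>0$. Since $\operatorname{Re}s>0$ and the flow is affine near the equilibrium, the equilibrium is unstable.
\end{proof}

Fix the graph, $L$ and the other four gains. The \emph{critical damping} $\eta_c$ is the infimum of all $\eta'>0$ with the following property: for every $\eta>\eta'$, every $d$, and all $L$-smooth costs with strongly convex average, every admissible solution converges.

\begin{corollary}[Exact Leading Term]\label{cor:crit}
Fix $L,\varepsilon,\beta,\rho,\gamma_s$, and consider vertex-transitive graphs with bounded $\nu_n$ and $\nu\to0$. Then
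\[
\eta_0\le\eta_c\le\frac{b^2L^2}{\hat\rho\,\nu^2}+O(1/\nu).
\]
Thus $\eta_c=\Theta(\nu^{-2})$. If $(1+\beta)\rho\gamma_s\ge1$, then $\eta_c=(1+O(\nu))\,\eta_0$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(i). Let $\eta_1=b^2L^2/(\hat\rho\nu^2)$. At $\eta=\eta_1$ we have $K_u=O(1)$, $K_z=b+O(\nu^2)$ and $K_\tau=L/\nu+O(1)$. So $c_2=O(1)$, and each of $c_0$ and $c_1^2/(2\hat\rho)$ equals $\eta_1/2+O(1/\nu)$. Hence $\Gamma(\eta_1)=\eta_1+O(1/\nu)$.

Since $\Gamma$ is decreasing, every $\eta>\max\{\rho,1/\beta,\eta_1,\Gamma(\eta_1)\}$ satisfies Condition~\ref{cond}, and Theorem~\ref{thm:main}(iii) applies. If $(1+\beta)\rho\gamma_s\ge1$, then $\hat\rho=\rho+b/\gamma_s$ and $\eta_1=\eta_0$.
\end{proof}

On unit-weight rings, $\nu=2-2\cos(2\pi/n)$, so the critical damping grows like $n^4$. The nominal gains of \cite{lgm} have $(1+\beta)\rho\gamma_s=7$. With $L=0.75$ and $n=20$ they give $\eta_0>2.6$. The nominal value $\eta=1$ thus admits divergent trajectories once the local costs may be nonconvex.

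\subsection{Scalability}

Raising $\rho$ together with $\eta$ reduces the required damping from order $\nu^{-2}$ to order $\nu^{-1}$.

\begin{corollary}[Optimal Dependence on the Spectral Gap]\label{cor:gap}
Fix $L$, $\mu\le\min\{L,1\}$, $\varepsilon,\beta,\gamma_s$ and an upper bound on $\nu_n$. Consider any connected graph with $\nu<\min\{1,\mu\gamma_s/(1+\mu)\}$.
\begin{enumerate}
\item[(i)] There is a constant $k$, depending only on the fixed quantities, such that $\rho=1/\nu$ and $\eta=k/\nu$ give global exponential convergence at rate at least $b\mu\nu/(600k)$ for all costs satisfying Assumptions~\ref{A1} and~\ref{A3}.
\item[(ii)] For $d=1$ and $f_i(z)=\frac\mu2(z-1)^2-\kappa z$, and for all $\varepsilon,\eta,\beta,\rho>0$, some admissible solution converges exactly like $e^{st}$ with $-\nu<s<0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $k\ge\max\{1,1/\beta\}$, so that $\eta\ge\max\{1,\rho,1/\beta\}$. Then $K_u$, $K_z$ and $\nu K_\tau$ are bounded independently of $k$ and $\nu$, and $\hat\rho\ge1/\nu$. So $\Gamma\le C_1/\nu$, with $C_1$ independent of $k$ and $\nu$. Taking also $k\ge4C_1$ gives $\omega\le1/2$. Now apply \eqref{eq:rate}.

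(ii) The function $Z^{\rm f}_\nu$ is continuous on $[-\nu,0)$ and tends to $-\infty$ as $s\uparrow0$. Also $Z^{\rm f}_\nu(-\nu)=-\nu/(\gamma_s-\nu)>-\mu$. Hence $Z^{\rm f}_\nu(s)=-\mu$ for some $s\in(-\nu,0)$. Apply Lemma~\ref{lem:mode} with $\xi_0=0$ and with $\xi_1\neq0$ small enough that the solution stays in the region $\bla<\x$.
\end{proof}

\section{Conclusion}\label{sec:concl}

An explicit amount of damping makes the projection-free gradient-tracking flow globally convergent, without convexity, second derivatives, strict complementarity or matrix inequalities. The KKT residual vanishes for smooth costs that are bounded below on the orthant, and bounded trajectories converge under a \L{}ojasiewicz inequality. A PL inequality for the average cost gives a global exponential rate. On sparse vertex-transitive graphs the required damping has the right order, and its leading constant is exact when $(1+\beta)\rho\gamma_s\ge1$. Tuned gains achieve the optimal order of the rate in the spectral gap. The exact constant for $(1+\beta)\rho\gamma_s<1$, the critical damping when every local cost is convex, and the extension to switching graphs are not settled here.

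\end{document}
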